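\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}[1]{{}^{\mbox{\tiny(#1)\ }}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Op}{\mathcal{O}}

\begin{document}

\title{Exact Learning of Juntas in Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the number of membership queries needed to learn a function of $d$ out of $n$ variables depends on the number of rounds. For monotone functions we give the whole tradeoff. Up to factors polynomial in $d$, the deterministic query complexity with $r\ge2$ rounds lies between
$$2^d+4^{d/(r+1)}\log n\qquad\mbox{and}\qquad 2^d+(16/3)^{d/(r-1)}\log n .$$
Two rounds are essentially no better than one, and $\Theta(d/\log d)$ rounds are necessary and sufficient to make the coefficient of $\log n$ polynomial in $d$.

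For arbitrary functions there is no such hierarchy. Three deterministic rounds come within a factor $1+O(1/d)$ of the best fully adaptive algorithm. Three randomized rounds need only $O(2^d\log(1/\delta)+d\log n)$ queries, and we show that this is optimal for every failure probability $1/n\le\delta\le1/4$.
\end{abstract}

\begin{keyword}
Exact learning \sep Membership queries \sep Juntas \sep Monotone functions \sep Rounds of adaptivity
\end{keyword}

\maketitle

\section{Introduction}

When a membership query~\cite{A87} is a laboratory test, as in group testing~\cite{DH00}, many queries can be run together but every batch takes a long time. A learner then has two costs: the number of queries and the number of batches, called \emph{rounds}. This paper is about the relation between the two costs for $d$-Junta, the class of boolean functions of $n$ variables of which at most $d$ are relevant, and for its monotone subclass.

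Both classes were studied by Damaschke~\cite{D98,D00,D03}; see also~\cite{BGV05} and the survey~\cite{B18}. Bshouty and Costa~\cite{BC18} improved many of the bounds for $d$-Junta. Their algorithms use one, two or $O(d\log d)$ rounds, and they suggest a new look at monotone juntas. We show that the two classes behave very differently. For arbitrary juntas, three rounds give essentially all that adaptivity can give. For monotone juntas, the coefficient of $\log n$ in the deterministic query complexity is $2^{\Theta(d/r)}$, up to a factor polynomial in $d$, for every number of rounds $r$.

As in~\cite{BC18}, \emph{polynomial time} means time $poly(2^d,n)$, and an \emph{upper bound} places no limit on the computation. Throughout, $d\ge2$, $n\ge2d$ and logarithms are to base $2$.

\subsection{Results for Monotone Juntas}

Only the two ends of the tradeoff were understood. One round and $O(d2^d\log n)$ queries suffice for every junta, and $2^{d+O(\log^2d)}\log n$ queries suffice in polynomial time~\cite{BC18}. These are results (2) and (3) in Table~\ref{T1}. At the other end, Damaschke learns monotone juntas with $O(2^d+d\log n)$ queries in $O(d)$ rounds~\cite{D03}, which is result (4). He also shows that a query-optimal deterministic strategy needs $\Omega(d)$ rounds. Result (1) follows by counting functions. We know of no earlier deterministic algorithm that uses $o(d)$ rounds and has a coefficient of $\log n$ exponentially smaller than $2^d$.

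\begin{table}[H]
\caption{Deterministic learning of monotone juntas in $r$ rounds. Factors polynomial in $d$ are omitted.}
\label{T1}
\centering\small
\begin{tabular}{l||l|l}
\toprule
 & Previous & This paper\\
\midrule
Lower bound & $\R{1}2^d+\log n$ & $\R{5}2^d+2^{d/\lceil r/2\rceil}\log n$\\[2pt]
Upper bound & $\R{2}2^d\log n$, \ $r=1$ & $\R{6}2^d+(16/3)^{d/(r-1)}\log n$\\[2pt]
Polynomial time & $\R{3}2^{d+O(\log^2d)}\log n$, \ $r=1$ & $\R{7}2^{O(d/r)}(2^d+\log n)$\\
 & $\R{4}2^d+\log n$, \ $r=O(d)$ & \\
\bottomrule
\end{tabular}
\end{table}

Our main results are (5) and (6), proved in Theorems~\ref{monLB} and~\ref{monUB}. Result (5) is a quantitative form of Damaschke's round lower bound. For $r=2$ it matches (2). For large $r$, the exponents in (5) and (6) are about $2d/r$ and $2.42d/r$. Result (7), proved in Theorem~\ref{monPoly}, achieves an exponent of the same order in polynomial time.

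The difficulty in (6) is that a round may reveal only one new variable, so the number of variables found is too weak a measure of progress. We measure instead the fraction of assignments to the known variables that leave the target undetermined. The learner concentrates its queries on these assignments. However, it finds out which they are only one round after it finds the variables. To bridge this delay it guesses their location from an approximation of the target, and a quadratic potential bounds the cost of the guess. The constant $16/3$ is $1/(p(1-p))$ for the bias $p=1/4$ that appears in the potential.

\subsection{Results for Arbitrary Juntas}

Let $U(n,d)$ be the minimum size of an $(n,d)$-universal set. A deterministic learner needs $U(n,d)$ queries, and $U(n,d)+O(d\log n)$ queries suffice in $O(d\log n)$ rounds~\cite{D00}. See (1) and (2) in Table~\ref{T2}. Theorem~\ref{det3} gives result (3): three rounds are enough to get within a factor $1+O(1/d)$ of the optimum. This holds although $U(n,d)$ itself is known only up to a factor of order $d$.

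For randomized learning, Bshouty and Costa prove the lower bound (4) and give the algorithm (5). Theorems~\ref{randLB} and~\ref{rand3} close the gap between the two and reduce the number of rounds to three. These are results (6) and (7).

\begin{table}[H]
\caption{Learning arbitrary juntas. Results (4)--(7) omit constant factors and assume a failure probability $1/n\le\delta\le1/4$.}
\label{T2}
\centering\small
\begin{tabular}{l||l|l|l}
\toprule
 & Lower bound & Upper bound & Rounds\\
\midrule
\multicolumn{4}{c}{\bf Deterministic}\\
\midrule
Previous & $\R{1}U(n,d)$ & $\R{2}U(n,d)+O(d\log n)$ & $O(d\log n)$\\
This paper & --- & $\R{3}(1+O(1/d))U(n,d)$ & $3$\\
\midrule
\multicolumn{4}{c}{\bf Randomized}\\
\midrule
Previous & $\R{4}2^d+d\log n$ & $\R{5}2^d\log\frac d\delta+d\log n$ & $O(d\log d)$\\[2pt]
This paper & $\R{6}2^d\log\frac1\delta+d\log n$ & $\R{7}2^d\log\frac1\delta+d\log n$ & $3$\\
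\bottomrule
\end{tabular}
\end{table}

\section{Definitions and Preliminary Results}

We identify the variable $x_i$ with its index $i\in[n]$. A variable is \emph{sensitive} in $f$ at an assignment if flipping it there changes the value of $f$. It is \emph{relevant} if it is sensitive at some assignment. In an \emph{$r$-round} algorithm, the queries are asked in at most $r$ batches, and each batch depends only on the answers to earlier batches. Its query complexity is the total number of queries in the worst case. We write $M_r(n,d)$ for the least query complexity of a deterministic $r$-round algorithm that learns the monotone functions in $d$-Junta.

An \emph{address} on $K\subseteq[n]$ is an assignment $a\in\{0,1\}^K$. We write $f_a$ for the function of the other variables obtained by fixing $K$ to $a$. The address is \emph{open} if $f_a$ is not constant. Every open address on a superset of $K$ extends an open address on $K$. To ask the \emph{table} of $K$ is to ask $f_a(\mathbf 0)$ and $f_a(\mathbf 1)$ for all addresses $a$, where $\mathbf 0$ and $\mathbf 1$ are the two constant assignments. For monotone $f$, the table shows which addresses are open. If none is open, it determines $f$.

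Let $\mu_p$ be the distribution in which each variable is $1$ independently with probability $p$. For a boolean function $g$, put $g[p]=\Pr_{\mu_p}[g=1]$, and let $\Inf_i^p(g)$ be the probability under $\mu_p$ that $i$ is sensitive in $g$. The Poincar\'e inequality (see~\cite{O14}) states that
\begin{equation}\label{poinc}
g[p](1-g[p])\le p(1-p)\sum_i\Inf_i^p(g)\le\frac14\sum_i\Inf_i^p(g).
\end{equation}

\subsection{Universal Sets, Hash Families and Hitters}

A set of assignments is \emph{$(n,d)$-universal} if its projection on any $d$ variables is all of $\{0,1\}^d$. It is known that $U(n,d)=\Omega(2^d\log n)$~\cite{KS73,SB88}. For every $d\le n$, an $(n,d)$-universal set of size $2^{d+O(\log^2d)}\log n$ can be constructed in polynomial time~\cite{NSS95}.

We use the following algorithms. The third is folklore.

\begin{lemma}\cite{BC18}\label{BC}
Each of the following can be done deterministically in one round.
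\begin{enumerate}
\item Learn $d$-Junta with $O(d2^d\log n)$ queries.
\item Learn $d$-Junta in polynomial time with $2^{d+O(\log^2d)}\log n$ queries.
\item Given two assignments that have different values and differ in exactly one relevant variable, find this variable in polynomial time with $O(\log n)$ queries.
\end{enumerate}
\end{lemma}

The coordinates of the codes of Porat and Rothschild give the following family.

\begin{lemma}\cite{PR11}\label{hash}
In time $poly(n)$ one can construct a family $H$ of $O(d^2\log n)$ functions $h:[n]\to[q]$, where $16d^2\le q\le32d^2$, such that any two distinct variables collide under at most a $1/(8d^2)$ fraction of $H$.
\end{lemma}

In particular, at least $15/16$ of the functions in $H$ are injective on any given set of at most $d$ variables. We call the sets $h^{-1}(j)$ the \emph{bins} of $h$. The next lemma turns information about bins into variables.

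\begin{lemma}\label{mark}
Let $f$ be a $d$-junta and $K\subseteq[n]$. Suppose that some bins of each $h\in H$ are marked, and that every marked bin contains a relevant variable outside $K$. Let $N$ be the set of variables outside $K$ that lie in a marked bin for at least a $1/(4d)$ fraction of $H$. Then
\begin{enumerate}
\item All the variables in $N$ are relevant.
\item For at least $3/4$ of the functions in $H$, every marked bin meets $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
An irrelevant variable lies in a marked bin only if it collides with a relevant one. This happens for at most a $1/(8d)$ fraction of $H$. A marked bin that misses $N$ contains a relevant variable outside $K\cup N$. There are at most $d$ such variables, and each lies in a marked bin for less than a $1/(4d)$ fraction of $H$.
\end{proof}

Finally, walks on an expander give the following hitter.

\begin{lemma}\cite{AKS87,G11}\label{hit}
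Given a finite set $H$ and an integer $b\ge1$, one can construct in time $poly(|H|,2^b)$ a list of $2^{O(b)}|H|$ subsets of $H$, each of size $O(b)$, such that every $T\subseteq H$ with $|T|\ge|H|/4$ is disjoint from at most a $2^{-b}$ fraction of the list.
\end{lemma}

\section{Deterministic Algorithms for Monotone Juntas}

This section proves the tradeoff between rounds and queries.

\subsection{Lower Bound}

We show that $k$ variables are enough to waste two rounds of any learner that asks far fewer than $2^k\log n$ queries. The target will agree with a threshold function except at one address. The first round does not notice this address, and the second round asks too few queries at it. As in~\cite{KS73}, we use the fact that many variables take identical values on any small set of queries.

\begin{lemma}\label{elim}
Let $k$ be even, $2\le k<d$, and let $W=\binom k{k/2}$. Suppose that the non-constant monotone $d$-juntas on $n$ variables can be learned deterministically with $Q$ queries in $r\ge2$ rounds. Then the non-constant monotone $(d-k)$-juntas on $n'$ variables can be learned deterministically with $Q$ queries in $r-2$ rounds, for some
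$$n'\ge\frac{n-k}{4}\,2^{-4Q/W}-1 .$$
\end{lemma}
\begin{proof}
Let $A$ be the set of queries of the first round. For a sequence $X=(i_1,\ldots,i_k)$ of distinct variables, let $T_X$ be the function that is $1$ when more than $k/2$ of them are $1$. Let $B_X$ be the set of queries of the second round when the target is $T_X$. Then $|A|+|B_X|\le Q$.

Choose $X$ uniformly. Independently, choose $\alpha$ uniformly from the $W/2$ vectors in $\{0,1\}^k$ that have weight $k/2$ and $\alpha_k=0$. Let $A'$ be the set of queries in $A$ that agree with $\alpha$ on $i_1,\ldots,i_{k-1}$. Let $B'$ be the set of queries in $B_X$ that agree with $\alpha$ on all of $X$. Given $X$, each query is counted for at most one $\alpha$. So $\E[|A'|+|B'|]\le2Q/W$, and with probability at least $1/2$ we have $|A'|+|B'|\le4Q/W$.

Divide the variables other than $i_1,\ldots,i_{k-1}$ into at most $2^{|A'|}$ classes according to their values on $A'$. This partition does not depend on $i_k$. Hence, with probability at least $3/4$, the class of $i_k$ has size at least $(n-k)2^{-|A'|}/4$. Fix $X$ and $\alpha$ for which both events hold.

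Remove $i_k$ from its class, divide the rest according to the values on $B'$, and let $P$ be the largest part. Then $n'=|P|$ satisfies the stated bound. For a non-constant monotone $(d-k)$-junta $g$ on the variables of $P$, define
$$f^g=T_X\vee\Big(g\wedge\bigwedge_{j:\alpha_j=1}x_{i_j}\Big).$$
This is a non-constant monotone $d$-junta. It equals $g$ when $X$ is set to $\alpha$, and equals $T_X$ otherwise.

Consider a query in $A$ that sets $X$ to $\alpha$. It belongs to $A'$ and sets $i_k$ to $0$, so it sets all of $P$ to $0$. Both $f^g$ and $T_X$ are $0$ on it. Thus $f^g$ agrees with $T_X$ on $A$, and the second round on target $f^g$ is $B_X$. Every query in $B'$ is constant on $P$, and $g(\mathbf 0)=0$ and $g(\mathbf 1)=1$. So the answers in the first two rounds do not depend on $g$.

Each later query to $f^g$ can be answered with one query to $g$, and $f^g$ determines $g$. The last $r-2$ rounds therefore learn $g$.
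\end{proof}

\begin{theorem}\label{monLB}
For every $r\ge1$,
$$M_r(n,d)=\Omega\Big(d^{-3/2}\big(2^d+2^{d/\lceil r/2\rceil}\log n\big)\Big).$$
\end{theorem}
\begin{proof}
There are at least $2^{\binom d{\lfloor d/2\rfloor}}$ monotone functions of $d$ given variables, so $M_r(n,d)=\Omega(2^d/\sqrt d)$. This gives the first term, and it gives the whole theorem when $n<2^{6d}$. Assume that $n\ge2^{6d}$.

Let $R=\lceil r/2\rceil$ and $k=2\lfloor(d-1)/(2R)\rfloor$. Then $k\ge d/R-3$ and $Rk\le d-1$. If $k=0$, the second term follows from the counting bound $M_r(n,d)\ge\log n$. So let $k\ge2$, and hence $R\le d/2$.

Suppose that a $2R$-round algorithm asks $Q\le W\log n/(8R)$ queries, where $W=\binom k{k/2}$. Then $2^{-4Q/W}\ge n^{-1/(2R)}$. Put
$$n_j=16^{-j}n^{1-j/(2R)} .$$
For $0\le j\le R$ we have $n_j\ge2^d\ge2d$. If $j<R$ and Lemma~\ref{elim} is applied to at least $n_j$ variables, it leaves at least $2n_{j+1}-1\ge n_{j+1}$ variables. After $R$ applications, an algorithm that asks no queries learns the non-constant monotone $1$-juntas on at least two variables. This is impossible.

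Therefore $Q>W\log n/(8R)$. Since $W=\Omega(2^k/\sqrt k)$ and $R\sqrt k\le d$, we get $Q=\Omega(2^{d/R}\log n/d)$.
\end{proof}

\subsection{Upper Bound}

The algorithm keeps a set $K$ of relevant variables and a distribution $\nu$ on the addresses on $K$. In each round it learns the target approximately with respect to $\nu$, and uses the approximation to choose the next distribution.

We first show that a single approximation can serve all biases at once. Define
$$s_i(g)=\int_0^1\Inf_i^p(g)\,dp .$$

\begin{lemma}\label{approx}
Let $g$ be a monotone function of $m$ variables, and let $N$ be a subset of them. There is a monotone function $\phi$ of the variables in $N$ such that, for every $p\in[0,1]$,
$$\Pr_{\mu_p}[g\ne\phi]\le m\sum_{i\notin N}s_i(g).$$
\end{lemma}
\begin{proof}
For $c\in\{0,1\}^N$, let $p_c$ be the fraction of ones in $c$, or $1/2$ if $N$ is empty. Set $\phi(c)=1$ if and only if $g_c[p_c]\ge1/2$. Since $g_c[p]$ is non-decreasing in both $c$ and $p$, the function $\phi$ is monotone.

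Let $I_c(p)=\sum_{i\notin N}\Inf_i^p(g_c)$. We claim that for all $c$ and $p$ there is a $\theta\in[0,1]$ with
\begin{equation}\label{theta}
\mu_p(c)\,\big|g_c[p]-\phi(c)\big|\le\mu_\theta(c)\,I_c(\theta).
\end{equation}
If $|g_c[p]-\phi(c)|\le1/2$, then this difference is at most $2g_c[p](1-g_c[p])$, and $\theta=p$ works by~(\ref{poinc}). Otherwise there is a $\theta$ between $p_c$ and $p$ with $g_c[\theta]=1/2$. Then $I_c(\theta)\ge1$ by~(\ref{poinc}). Moreover $\mu_\theta(c)\ge\mu_p(c)$, because $t\mapsto\mu_t(c)$ is unimodal with its maximum at $p_c$. This proves~(\ref{theta}).

As a function of $\theta$, the right side of~(\ref{theta}) is a sum of terms $\theta^j(1-\theta)^{m-1-j}$. Each term is at most $1/\binom{m-1}j$, which is $m$ times its integral over $[0,1]$. So the left side of~(\ref{theta}) is at most $m\int_0^1\mu_t(c)I_c(t)\,dt$. Summing over $c$ gives the lemma.
\end{proof}

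The next lemma describes one round of the algorithm.

\begin{lemma}\label{round}
Let the target $f$ be a monotone $d$-junta. Suppose that the learner has a set $K$ of relevant variables, a distribution $\nu$ on $\{0,1\}^K$ and a number $0<\epsilon<1$. With one deterministic round of $O(d^32^d+d^5\log n/\epsilon)$ queries, it can find a set $N$ of relevant variables outside $K$ and monotone functions $\phi_a$ of the variables in $N$, one for each address $a$, such that
$$\sum_a\nu(a)\Pr_{\mu_p}[f_a\ne\phi_a]\le\epsilon\qquad\mbox{for every }p\in[0,1].$$
\end{lemma}
\begin{proof}
Let $\tau=\epsilon/(20d^3)$. Define a distribution $D$ on $\{0,1\}^n$ as follows. Draw the address on $K$ from the equal mixture of $\nu$ and the uniform distribution. Then draw $p$ uniformly from $[0,1]$, and draw the other variables from $\mu_p$.

Below, $S$ and $S'$ denote sets of $d$ variables that contain $K$. Let $m=d-|K|$. Given the address, an assignment to $S\setminus K$ with $j$ ones has probability $1/((m+1)\binom mj)$ under $D$, and at most $1/\binom mj$ under any $\mu_p$. Hence, for every $Z\subseteq\{0,1\}^S$ and every $p$,
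\begin{equation}\label{dom}
D(Z)\ge\frac{|Z|}{4d2^d}\qquad\mbox{and}\qquad D(Z)\ge\frac{(\nu\times\mu_p)(Z)}{4d}.
\end{equation}

\emph{The queries.} Draw $\ell=C(d^32^d+d^2\log n/\tau)$ independent pairs $(w,w')$, where $C$ is a large constant. In each pair, $w$ is drawn from $D$, and $w'$ is obtained by flipping each variable of $w$ independently with probability $1/(2d)$. Let $\hat D(Z)$ be the fraction of pairs with $w|_S\in Z$. We claim that, with positive probability, the following hold for all $S$, $S'$, $Z\subseteq\{0,1\}^S$ and $i\in S$.
\begin{enumerate}
\item[(a)] $|\hat D(Z)-D(Z)|\le(D(Z)+\tau)/2$.
\item[(b)] If $D(Z)\ge\tau$, then there is a pair with $w|_S\in Z$ in which $i$ is the only flipped variable of $S\cup S'$.
\end{enumerate}
The flip required in (b) has probability at least $1/(6d)$. Using this for (b) and Bernstein's inequality for (a), each single condition fails with probability at most $2\exp(-\Omega(\ell(D(Z)+\tau)/d))$. By~(\ref{dom}), this is at most $2^{-d|Z|}n^{-5d}$ when $C$ is large enough. For each $S$ we have $\sum_Z2^{-d|Z|}=(1+2^{-d})^{2^d}<e$, and there are at most $n^{2d+1}$ choices of $S$, $S'$ and $i$. The claim follows from the union bound.

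Conditions (a) and (b) do not involve $f$. The learner finds a list of pairs that satisfies them by exhaustive search, and asks all its assignments.

\emph{The output.} The learner takes any monotone $g$ that agrees with the answers and depends only on some set $S$. The target is one such function. Let $N$ be the set of $i\in S\setminus K$ that are sensitive in $g$ with probability at least $\tau$ under $D$. Let $\phi_a$ be given by Lemma~\ref{approx} for $g_a$ and $N$.

Let $S'$ contain the relevant variables of $f$. For $i\in N$, condition (b) gives a pair with $g(w)\ne g(w')$ in which $i$ is the only flipped variable of $S\cup S'$. Then $f(w)\ne f(w')$, so $i$ is relevant in $f$.

Let $\phi(a,c)=\phi_a(c)$. This is a function of the variables in $K\cup N\subseteq S\cap S'$. For $i\notin K$, the probability under $D$ that $i$ is sensitive in $g$ is the expectation of $s_i(g_a)$ over the address. So Lemma~\ref{approx} gives $D(g\ne\phi)\le d^2\tau$. By (a) for $S$,
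$$\hat D(f\ne\phi)=\hat D(g\ne\phi)\le2d^2\tau .$$
By (a) for $S'$, we get $D(f\ne\phi)\le5d^2\tau$. By~(\ref{dom}), the error under $\nu\times\mu_p$ is at most $20d^3\tau=\epsilon$.
\end{proof}

We next decide how to divide the weight of an address $a$ among its extensions $(a,c)$, before we know which of them are open. For a monotone function $g$, define
$$v(g)=\min\big(g[3/4],\ 1-g[1/4]\big).$$
Note that $v(g)=0$ when $g$ is constant.

\begin{lemma}\label{split}
For every monotone function $\phi$ of a set $N$ of $k$ variables there are positive weights $\kappa(c)$, $c\in\{0,1\}^N$, such that
\begin{equation}\label{mass}
\sum_c\kappa(c)\le(3/4)^k+3v(\phi),
\end{equation}
and such that every monotone function $g$ of a superset of $N$ satisfies
\begin{equation}\label{cost}
\sum_c\Big(\frac3{16}\Big)^k\frac{v(g_c)}{\kappa(c)}\le3\Pr_{\mu_{1/4}}[g\ne\phi]+3\Pr_{\mu_{3/4}}[g\ne\phi].
\end{equation}
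\end{lemma}
\begin{proof}
Negating all the inputs and the output preserves monotonicity and $v$, and exchanges the two biases. We may therefore assume that $v(\phi)=\phi[3/4]$.

Let $\xi$ be uniform in $\{0,1\}^N$ and put $T(c)=\Pr_\xi[\phi(c\vee\xi)=1]$. Then $T$ is monotone and $T\ge\phi$. If $c$ is uniform, then $c\vee\xi$ has distribution $\mu_{3/4}$. Define
$$\kappa(c)=\begin{cases}
\mu_{3/4}(c)&\mbox{if }\phi(c)=1,\\
\mu_{1/4}(c)&\mbox{if }\phi(c)=0\mbox{ and }T(c)\ge1/2,\\
(3/8)^k&\mbox{if }T(c)<1/2.
\end{cases}$$
The first case has total weight $v(\phi)$. Since $T$ is monotone, the second case has total weight at most
$$\Pr_{\mu_{1/4}}[T\ge1/2]\le\Pr_{\mu_{1/2}}[T\ge1/2]\le2\E_{\mu_{1/2}}[T]=2v(\phi).$$
The third case has total weight at most $(3/4)^k$. This proves~(\ref{mass}).

For~(\ref{cost}) we use the identity $\mu_{1/4}(c)\mu_{3/4}(c)=(3/16)^k$. In the first case, the term of $c$ is at most $\mu_{1/4}(c)(1-g_c[1/4])$. These terms sum to at most $\Pr_{\mu_{1/4}}[g\ne\phi]$. In the second case, the term is at most $\mu_{3/4}(c)g_c[3/4]$. These terms sum to at most $\Pr_{\mu_{3/4}}[g\ne\phi]$. In the third case, $\phi(c\vee\xi)=0$ with probability greater than $1/2$, and always $g_{c\vee\xi}\ge g_c$. So the term is at most
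$$2^{-k}g_c[3/4]\le2\cdot2^{-k}\,\E_\xi\Big[\big(1-\phi(c\vee\xi)\big)\,g_{c\vee\xi}[3/4]\Big].$$
These terms sum to at most $2\Pr_{\mu_{3/4}}[g\ne\phi]$.
\end{proof}

\begin{theorem}\label{monUB}
For every $r\ge2$,
$$M_r(n,d)=O\Big(d^42^d+d^6\,(16/3)^{d/(r-1)}\log n\Big).$$
\end{theorem}
\begin{proof}
We may assume that $r\le d+1$. Let $\epsilon=(3/16)^{d/(r-1)}/6000$.

\emph{The algorithm.} It starts with $K=\emptyset$ and with the distribution $\nu$ on the single empty address. In each round it asks the table of $K$ together with the queries of Lemma~\ref{round} for $K$, $\nu$ and $\epsilon$. The table gives the set $\Op$ of open addresses. If $\Op$ is empty, the algorithm outputs $f$.

Otherwise, let $N$ and $\phi_a$ be given by Lemma~\ref{round}, let $k=|N|$, and let $\kappa_a$ be the weights of Lemma~\ref{split} for $\phi_a$. Put
$$u=\frac{|\Op|}{2^{|K|}},\qquad\omega(a)=\frac{4^{-|K|}}{\nu(a)}\quad(a\in\Op),\qquad W=\sum_{a\in\Op}\omega(a)\sum_c\kappa_a(c).$$
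The next round uses the set $K'=K\cup N$ and the distribution
$$\nu'(a,c)=\frac{\omega(a)\kappa_a(c)}{2W}+\frac{2^{-|K'|}}{2u}\qquad(a\in\Op,\ c\in\{0,1\}^N),$$
which is $0$ on all other addresses. Each of the two summands has total mass $1/2$, and every open address gets positive weight.

In $r$ rounds the algorithm asks no more queries than the theorem allows. It remains to show that it stops within $r$ rounds.

\emph{The invariant.} For the set $K$ and the distribution $\nu$ used in round $t$, let
$$B=(576\epsilon)^{t-1}(4/3)^{|K|}.$$
We prove by induction on $t$ that
\begin{equation}\label{inv}
\sum_{a\in\Op}\omega(a)v(f_a)\le B\qquad\mbox{and}\qquad\omega(a)\le\frac B\epsilon\,\nu(a)\quad\mbox{for all }a\in\Op .
\end{equation}
For $t=1$ this holds because $\omega=\nu=B=1$. Assume that it holds in round $t$ and that $\Op\ne\emptyset$. Define
$$e(a)=\sum_{p\in\{0,\,1/4,\,3/4,\,1\}}\ \Pr_{\mu_p}[f_a\ne\phi_a].$$
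Lemma~\ref{round} gives $\sum_a\nu(a)e(a)\le4\epsilon$. Also $v(\phi_a)\le v(f_a)+e(a)$. Together with~(\ref{inv}), these imply
\begin{equation}\label{two}
\sum_{a\in\Op}\omega(a)e(a)\le4B\qquad\mbox{and}\qquad\sum_{a\in\Op}\omega(a)v(\phi_a)\le5B .
\end{equation}

Let $a$ be open. If $\phi_a$ is constant, it differs from $f_a$ at $\mathbf 0$ or at $\mathbf 1$, so $e(a)\ge1$. Otherwise $\phi_a(\mathbf 0)=0$ and $\phi_a(\mathbf 1)=1$, so $v(\phi_a)\ge(3/4)^k$. In both cases $(3/4)^k\le v(\phi_a)+e(a)$, and~(\ref{two}) gives
\begin{equation}\label{total}
(3/4)^k\sum_{a\in\Op}\omega(a)\le9B .
\end{equation}
By~(\ref{mass}), (\ref{two}) and~(\ref{total}) we have $W\le24B$. By the Cauchy--Schwarz inequality and~(\ref{total}),
\begin{equation}\label{usq}
u^2=\Big(\sum_{a\in\Op}\sqrt{\nu(a)\omega(a)}\Big)^2\le\sum_{a\in\Op}\omega(a)\le9(4/3)^kB .
\end{equation}

In round $t+1$, the number $B$ is replaced by $B'=576\epsilon(4/3)^kB$, and $\omega$ is replaced by $\omega'=4^{-|K'|}/\nu'$. The first summand of $\nu'$ gives
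$$\omega'(a,c)\le\frac{2W\,\nu(a)\,4^{-k}}{\kappa_a(c)}=2W\Big(\frac43\Big)^k\nu(a)\,\frac{(3/16)^k}{\kappa_a(c)} .$$
Applying~(\ref{cost}) to $g=f_a$, we get
$$\sum_{a\in\Op}\sum_c\omega'(a,c)\,v(f_{a,c})\le48B\Big(\frac43\Big)^k\sum_a3\nu(a)e(a)\le B' .$$
The second summand of $\nu'$ and~(\ref{usq}) give
$$\frac{\omega'(a,c)}{\nu'(a,c)}\le4u^2\le36(4/3)^kB\le\frac{B'}\epsilon .$$
Every open address on $K'$ extends an address in $\Op$, so~(\ref{inv}) holds in round $t+1$.

\emph{Termination.} Suppose that $\Op\ne\emptyset$ in round $r$. All the variables in $K\cup N$ are relevant, so $|K|+k\le d$. Then $u\ge2^{-d}$, and~(\ref{usq}) gives
$$4^{-d}\le u^2\le9(576\epsilon)^{r-1}(4/3)^d=9\cdot0.096^{\,r-1}\cdot4^{-d}<4^{-d}.$$
This contradiction completes the proof.
\end{proof}

\subsection{Polynomial Time Algorithm}

The exhaustive searches in Lemma~\ref{round} can be avoided at the price of a larger constant in the exponent.

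\begin{theorem}\label{monPoly}
For every $r\ge1$, monotone $d$-juntas can be learned deterministically in $r$ rounds and polynomial time with $poly(d)\,2^{O(d/r)}(2^d+\log n)$ queries.
\end{theorem}
\begin{proof}
For $r<16$, use part 2 of Lemma~\ref{BC}. Otherwise let $b=\lceil6d/(r-4)\rceil\le d$. Take $H$ and $q$ from Lemma~\ref{hash}, and take the list $\mathcal W$ from Lemma~\ref{hit} with parameter $b+2$. Let $Z$ be a $(q,2b)$-universal set of size $2^{O(b)}\log q$.

For $h\in H$ and $z\in\{0,1\}^q$, let $z^h$ be the assignment that gives each variable $i$ the value $z_{h(i)}$. A \emph{walk} from $z$ to $z'$, for a function $h$ and an address $a$, changes the coordinates on which $z$ and $z'$ differ one at a time. It asks $f_a(y^h)$ for every vector $y$ on the way. Whenever the answer changes, it marks the bin of $h$ that was just changed. This bin contains a relevant variable that $a$ does not fix.

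The algorithm starts with $K=\emptyset$ and repeats the following phase of at most three rounds.
\begin{enumerate}
\item Ask the table of $K$. If the set $\Op$ of open addresses is empty, output $f$. Otherwise let $L=\max(|\Op|,|\mathcal W|)$. For $0\le j<L$, pair address number $j\bmod|\Op|$ of $\Op$ with set number $j\bmod|\mathcal W|$ of $\mathcal W$. Call $(a,h)$ \emph{linked} if $h$ belongs to a set that is paired with $a$.
\item For all linked $(a,h)$ and all $z,z'\in Z$, walk from $z$ to $z'$ at address $a$. Apply Lemma~\ref{mark} to get a set $N$. If $|N|\ge b$, add $N$ to $K$ and end the phase.
\item Erase the marks. For all linked $(a,h)$, all $c\in\{0,1\}^N$ and all $z\in Z$, walk from $z$ to $\mathbf 0$ and from $z$ to $\mathbf 1$ at address $(a,c)$. Apply Lemma~\ref{mark}, with $K\cup N$ in place of $K$, to get a set $N'$. Add $N\cup N'$ to $K$.
\end{enumerate}
Only relevant variables enter $K$. A phase asks $O(bLq(|Z|^2+2^b|Z|))$ queries, where $L\le2^d+2^{O(b)}|H|$, and it runs in polynomial time.

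We claim that a phase that adds fewer than $b$ variables multiplies the fraction of open addresses by at most $2^{-b}$. Call $h$ \emph{good} if it is injective on $N\cup N'$ and satisfies part 2 of Lemma~\ref{mark} in both step 2 and step 3. At least $7/16$ of the functions in $H$ are good.

Suppose that $(a,h)$ is linked, $h$ is good, and $(a,c)$ is open for some $c\in\{0,1\}^N$. Choose $y,z\in Z$ such that $y^h$ and $z^h$ both equal $c$ on $N$, while $y^h$ is all zeros on $N'$ and $z^h$ is all ones on $N'$. In step 3, the walk from $y$ to $\mathbf 0$ changes no bin that meets $N'$. Since $h$ is good, this walk marks no bin. Hence $f_a(y^h)=f_{a,c}(\mathbf 0)=0$. In the same way, $f_a(z^h)=f_{a,c}(\mathbf 1)=1$. So the walk from $y$ to $z$ in step 2 marks a bin. This bin misses $N$, which is impossible for a good $h$.

Thus an address that has an open extension is paired only with sets that contain no good function. These sets form at most a $2^{-b-2}$ fraction of $\mathcal W$. Each set occurs in at most $2L/|\mathcal W|$ pairs, and each address occurs in at least $L/(2|\Op|)$ pairs. So at most $2^{-b}|\Op|$ addresses have an open extension, and the claim follows.

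The fraction of open addresses never increases, and it is at least $2^{-d}$ when it is not $0$. So there are at most $d/b+1$ phases that add fewer than $b$ variables, and at most $d/b$ that add $b$ or more. With the last table, the number of rounds is at most $3(2d/b+1)+1\le r$.
\end{proof}

Theorems~\ref{monLB} and~\ref{monPoly} together give

\begin{corollary}
To learn monotone $d$-juntas deterministically with $poly(d)(2^d+\log n)$ queries for all $n$, it is necessary and sufficient to use $\Theta(d/\log d)$ rounds. The algorithm can run in polynomial time.
\end{corollary}

\section{Deterministic Algorithms for Arbitrary Juntas}

A deterministic learner for $d$-Junta must distinguish the zero function from every conjunction of $d$ literals. It therefore asks at least $U(n,d)$ queries, whatever the number of rounds~\cite{D00}. We show that a universal set followed by two much cheaper rounds is enough.

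\begin{theorem}\label{det3}
There is a deterministic three-round algorithm that learns $d$-Junta with
$$U(n,d)+O(2^d\log n/d)=(1+O(1/d))\,U(n,d)$$
queries.
\end{theorem}
\begin{proof}
By part 1 of Lemma~\ref{BC}, we may assume that $d$ is larger than a suitable constant. Put
$$\tau=d^22^{-d},\qquad s=4d^3,\qquad k=\lceil5\log d\rceil,\qquad\ell=2k+\lceil\log s\rceil+4\le d .$$

\emph{Round 1.} Ask an $(n,d)$-universal set $A$ of minimum size. Ask also a multiset $B$ in which every conjunction of $j\le\ell$ literals on distinct variables is satisfied by a fraction between $2^{-j-1}$ and $2^{-j+1}$. By the Chernoff bound, there is such a multiset of size $O(\ell2^\ell\log n)=poly(d)\log n$.

Call a $d$-junta a \emph{candidate} if it agrees with the target $f$ on $A$. Each set of $d$ variables supports at most one candidate, so there are at most $n^d$ candidates. Let $f_1$ be a $k$-junta with the fewest disagreements with $f$ on $B$.

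\emph{Round 2.} Ask a set of $\lceil2d\ln n/\tau\rceil=O(2^d\log n/d)$ assignments that distinguishes every two candidates that differ on more than a $\tau$ fraction of $\{0,1\}^n$. A random set of this size does so with positive probability. Let $g$ be a candidate that agrees with the answers, and let
$$K_0=\{i:\Inf_i^{1/2}(g)>2\tau\}.$$

If there is a $w\in A$ with $f(w)\ne f_1(w)$, fix one and do the following in the same round. For each $h$ in the family of Lemma~\ref{hash}, ask all the assignments obtained from $w$ by flipping at most four whole bins. This takes $poly(d)\log n$ queries. Mark a bin if two of these assignments differ only in it and have different answers. Let $N$ be given by Lemma~\ref{mark}, applied with the empty set in place of $K$. If there is no such $w$, let $N=\emptyset$. Put $K=K_0\cup N$.

The functions $f$ and $g$ differ on at most a $\tau$ fraction of the assignments, so their influences differ by at most $2\tau$. Hence the variables of $K_0$ are relevant in $f$, and $\Inf_i^{1/2}(f)\le4\tau$ for $i\notin K_0$. Let $f_0$ be the function of $K_0$ that takes the majority value of $f$ at each address. Let $S$ be a set of $d$ variables that contains all the relevant ones. Applying~(\ref{poinc}) at each address shows that $f\ne f_0$ on at most $4d\tau2^d=s$ assignments to $S$. Since $K_0\subseteq K\subseteq S$, at most $s$ addresses on $K$ are open.

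We claim that if $|K|<k$, then no address is open. In this case $f_0$ is a $k$-junta. It disagrees with $f$ on at most a fraction $2s2^{-\ell}\le2^{-2k-3}$ of $B$. Two distinct $k$-juntas disagree on at least a fraction $2^{-2k-1}$ of $B$. Therefore $f_1=f_0$. If $w$ does not exist, then $f=f_0$ on $A$, so $f=f_0$ and the claim holds.

Suppose that $w$ exists, and flip any four variables of $S\setminus K$ in $w$, one after another. If flipping one of them, say $i$, changed the value of $f$, then the bin of $i$ would be marked for every $h$ that is injective on $S$. This would give $i\in N$, whereas $i\notin K$. So the value of $f$ does not change, and neither does that of $f_0$. Thus $f\ne f_0$ on at least $\binom{d-k}4$ assignments to $S$. For large $d$ this exceeds $s$. So $w$ does not exist, and the claim is proved.

\emph{Round 3.} The set $A$ contains every assignment to $S$. So its answers show which addresses on $K$ are open, and they give the value of $f$ at the others. For each open address $a$, the function $f_a$ is a $(d-k)$-junta. Learn all of these functions with part 1 of Lemma~\ref{BC}. This takes $O(sd2^{d-k}\log n)=O(2^d\log n/d)$ queries.

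The second form of the bound follows from $U(n,d)=\Omega(2^d\log n)$.
\end{proof}

\section{Randomized Algorithms for Arbitrary Juntas}

In this section an algorithm may fail with probability at most $\delta$ on each target.

\subsection{Lower Bound}

\begin{theorem}\label{randLB}
For $1/n\le\delta\le1/4$, every randomized adaptive algorithm that learns $d$-Junta asks $\Omega(2^d\log(1/\delta)+d\log n)$ queries.
\end{theorem}
\begin{proof}
The bound $\Omega(2^d+d\log n)$ is proved in~\cite{BC18}. It therefore suffices to show that the query complexity $Q$ is at least $2^{d-2}\log(1/(4\delta))$.

Choose $\xi\in\{0,1\}^{d-2}$ and $i,j\in\{d-1,\ldots,n\}$ uniformly and independently. Let $T$ be the $d$-junta that is $1$ exactly when the first $d-2$ variables equal $\xi$, $x_i=1$ and $x_j=0$. Let $E$ be the event that $T$ vanishes on all the queries that the algorithm asks when the target is the zero function.

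Fix the random bits of the algorithm, and let $Q_\xi$ be the number of these queries that begin with $\xi$. The event $E$ holds if $x_i$ and $x_j$ agree on those $Q_\xi$ queries. Given $\xi$, this has probability at least $2^{-Q_\xi}$. Since $\E[Q_\xi]\le Q/2^{d-2}$, convexity gives $\Pr[E]\ge2^{-Q/2^{d-2}}$.

If $E$ holds and $i\ne j$, then the algorithm fails on the zero function or on $T$. Hence $\Pr[E]\le2\delta+2/n\le4\delta$, and the bound follows.
\end{proof}

\subsection{Polynomial Time Algorithm}

As in~\cite{D98,BC18}, the algorithm hashes the variables into $poly(d)$ bins and then looks for the relevant bins. We find these bins by testing whether a known function is invariant under a translation. A standard halving argument makes this test cheap.

\begin{lemma}\label{teach}
Given $G:\mathbb F_2^m\to\{0,1\}$, one can find in time $poly(2^m)$ a set $P$ of at most $m$ points such that every translate $G(\,\cdot+y)$ that agrees with $G$ on $P$ is equal to $G$.
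\end{lemma}
\begin{proof}
Start with the set of all distinct translates. While it has more than one member, choose a point on which they disagree, and keep those that take the less frequent value there. After at most $m$ points, one translate $G(\,\cdot+y_0)$ is left. Add $y_0$ to each chosen point to get $P$.

If $G(\,\cdot+y)$ agrees with $G$ on $P$, then $G(\,\cdot+y_0+y)$ agrees with $G(\,\cdot+y_0)$ on the chosen points. These two translates are then equal, and so $G(\,\cdot+y)=G$.
\end{proof}

\begin{theorem}\label{rand3}
For $0<\delta\le1/4$, there is a randomized three-round algorithm that learns $d$-Junta in time $poly(2^d,n,\log(1/\delta))$ with $O(2^d\log(1/\delta)+d\log n)$ queries.
\end{theorem}
\begin{proof}
The first two rounds run $\lceil\log(1/\delta)\rceil$ independent trials in parallel. Let $q=2d^2$. A trial chooses a uniform function $h:[n]\to[q]$ and a uniform linear map $L:\mathbb F_2^{d+2}\to\mathbb F_2^q$. Put $F(z)=f(z_{h(1)},\ldots,z_{h(n)})$.

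In round 1, the trial asks $G(u)=F(Lu)$ for all $u$, and then computes the set $P$ of Lemma~\ref{teach} for $G$. In round 2, it asks $F(Lu+e_j)$ for all $u\in P$ and $j\in[q]$, where $e_j$ is the $j$th unit vector. It \emph{reports} bin $j$ if $F(Lu+e_j)\ne G(u)$ for some $u\in P$. For a reported bin we thus have two assignments that differ only in this bin and have different values. In particular, the bin contains a relevant variable.

Let $S$ be the set of relevant variables. Call a trial \emph{good} if $h$ is injective on $S$ and the projection of $L$ on the coordinates $h(S)$ is onto. Each of the two conditions fails with probability at most $1/4$. So with probability at least $1-\delta$, some trial is good.

Consider a good trial and $j\in h(S)$. There is a $y$ such that $Ly$ agrees with $e_j$ on $h(S)$, and then $F(Lu+e_j)=G(u+y)$ for all $u$. This translate differs from $G$, because $j$ is relevant in $F$ and the projection is onto. By Lemma~\ref{teach}, bin $j$ is reported. So a good trial reports $|S|$ bins.

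For round 3, take a trial that reports the most bins. If some trial is good, then the chosen trial reports $|S|$ bins, and each of them contains exactly one relevant variable. Find these variables with part 3 of Lemma~\ref{BC}. In the same round, ask all the assignments to the reported bins, with the other bins set to $0$. This gives the truth table of $f$.

The number of queries is $O((2^d+d^3)\log(1/\delta)+d\log n)$, as required.
\end{proof}

\section{Conclusions and Future Work}

For arbitrary juntas, three rounds attain the optimal adaptive query complexity. This holds up to a factor $1+O(1/d)$ for deterministic learners, and up to a constant factor for randomized learners with $\delta\ge1/n$. Monotonicity lets a deterministic learner reduce the coefficient of $\log n$ from exponential to polynomial in $d$, but only gradually, at the rate $2^{\Theta(d/r)}$.

We have not determined the base of this exponential. Our bounds place it between $4$ and $16/3$ for large $r$, and we do not claim that either value is the true one. The smallest open case is $r=3$, where the coefficient lies between $2^{d/2}$ and $2^d$ up to polynomial factors. It is also open whether the bound of Theorem~\ref{monUB} can be attained in polynomial time.

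The order of $U(n,d)$ remains unknown. Theorem~\ref{det3} shows that questions about rounds can be answered without it, and leaves one such question. Can $d$-Junta be learned deterministically with $O(U(n,d))$ queries in two rounds, or even in one?

\begin{thebibliography}{99}

\bibitem{AKS87} M. Ajtai, J. Koml\'os, E. Szemer\'edi, Deterministic simulation in LOGSPACE, in: STOC 1987, pp. 132--140.

\bibitem{A87} D. Angluin, Queries and concept learning, Machine Learning 2 (1988) 319--342.

\bibitem{B18} N. H. Bshouty, Exact learning from an honest teacher that answers membership queries, arXiv:1706.03935, 2017.

\bibitem{BC18} N. H. Bshouty, A. Costa, Exact learning of juntas from membership queries, arXiv:1706.06934, 2017.

\bibitem{D98} P. Damaschke, Computational aspects of parallel attribute-efficient learning, in: ALT 1998, pp. 103--111.

\bibitem{D00} P. Damaschke, Adaptive versus nonadaptive attribute-efficient learning, Machine Learning 41 (2000) 197--215.

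\bibitem{D03} P. Damaschke, On parallel attribute-efficient learning, Journal of Computer and System Sciences 67 (2003) 46--62.

\bibitem{BGV05} A. De Bonis, L. Gasieniec, U. Vaccaro, Optimal two-stage algorithms for group testing problems, SIAM Journal on Computing 34 (2005) 1253--1270.

\bibitem{DH00} D.-Z. Du, F. K. Hwang, Combinatorial Group Testing and Its Applications, 2nd ed., World Scientific, 2000.

\bibitem{G11} O. Goldreich, A sample of samplers: a computational perspective on sampling, in: Studies in Complexity and Cryptography, LNCS 6650, Springer, 2011, pp. 302--332.

\bibitem{KS73} D. J. Kleitman, J. Spencer, Families of $k$-independent sets, Discrete Mathematics 6 (1973) 255--262.

\bibitem{NSS95} M. Naor, L. J. Schulman, A. Srinivasan, Splitters and near-optimal derandomization, in: FOCS 1995, pp. 182--191.

\bibitem{O14} R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

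\bibitem{PR11} E. Porat, A. Rothschild, Explicit nonadaptive combinatorial group testing schemes, IEEE Transactions on Information Theory 57 (2011) 7982--7989.

\bibitem{SB88} G. Seroussi, N. H. Bshouty, Vector sets for exhaustive testing of logic circuits, IEEE Transactions on Information Theory 34 (1988) 513--522.

\end{thebibliography}

\end{document}
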